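# Learning Graph Laplacian with MCP: Matching Bounds on the Achievable Optimality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a polynomial-time method can come to the global optimal value of the Laplacian constrained graphical model with the minimax concave penalty (MCP). The input is a positive definite data matrix and a connectivity matrix on $n$ nodes, and $\lambda,\gamma$ are the MCP parameters. We show that an additive error of $n\min\{\log 2,\,4\lambda\sqrt\gamma\}$ is achievable in polynomial time. We then prove that, for every fixed rational pair $(\lambda,\gamma)$, an error of $c\,n\min\{1,\lambda\sqrt\gamma\}$ is NP-hard to achieve, where $c>0$ is an absolute constant. When $\lambda\sqrt\gamma$ is below an absolute constant, the hard instances have full connectivity; otherwise they use a sparse connectivity matrix. The proximal difference-of-convex algorithm (DCA) of Zhang, Toh and Sun can have an arbitrarily large error per node from its $\ell_1$ initial point. With our initial point, its worst-case error has the best order possible in polynomial time unless P = NP.

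## 1 Introduction

In many applications of Gaussian graphical models, the precision matrix is required to be a graph Laplacian [2]. Let $S\in\mathbb S^n_{++}$ be a data matrix and let $A$ be the connectivity matrix of a connected graph. Write $\mathcal L(A)$ for the set of Laplacians with non-negative weights supported on $A$, and put $J=\mathbf 1\mathbf 1^T/n$. The $\ell_1$ penalty does not sparsify such matrices [3]. Zhang, Toh and Sun [1] therefore studied the model

$$
\min\Big\{-\log\det(\Theta+J)+\langle S,\Theta\rangle+\sum_{i\ne j}p_\gamma(\Theta_{ij};\lambda)\ \Big|\ \Theta\in\mathcal L(A)\Big\}.\tag{CGL-MCP}
$$

Here $p_\gamma$ is the MCP [4]. It equals $\lambda|x|-x^2/(2\gamma)$ for $|x|\le\gamma\lambda$, and $\gamma\lambda^2/2$ otherwise.

The inexact proximal DCA of [1] starts from the $\ell_1$ estimate, and its limit points are critical points. Other local methods for this model and its extensions appear in [5, 6], and statistical guarantees under a generative model are given in [3]. We are not aware of a bound on the gap to the global optimum for arbitrary data, nor of a hardness result for the model. Since a change of units shifts the objective by a constant, the gap should be measured additively. We determine the order of the smallest gap that can be guaranteed in polynomial time, assuming P $\ne$ NP. It is

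$$
n\cdot\min\{1,\lambda\sqrt\gamma\}.
$$

Two earlier hardness results are close to ours. Chen et al. [7] treat concave penalties with regression-type losses, which do not include the log-determinant. Li et al. [8] prove exponential inapproximability for maximizing the number of spanning trees under an edge budget, with prescribed weights. In (CGL-MCP) the weights are free and the penalty is fixed in advance, and we need the correct dependence on its parameters.

Our algorithm combines known tools. Fitting a tree by a spanning tree computation goes back to Chow and Liu [9]; see [10] for Laplacians. Single-linkage matrices serve as dual feasible points in [11]. We bound the determinant of such a point sharply, which extends Grimmett's bound on the number of spanning trees [12] to unequal edge costs. For small penalties we apply the sparsifier of Batson, Spielman and Srivastava [13] to the unpenalized estimate, as was proposed in [14].

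*Summary of contributions:*
1) We prove that one minimum spanning tree computation solves (CGL-MCP) within $(n-1)\log2-\log n$, and that this bound is sharp for trees.
2) We give an initial point from which every DCA iterate is within $n\min\{\log2,4\lambda\sqrt\gamma\}$ of the optimum. No bound depending only on $n,\lambda,\gamma$ holds for the $\ell_1$ initial point.
3) With $A$ as part of the input, we prove a matching NP-hardness bound, up to an absolute constant, for all fixed rational $\lambda>0$ and $\gamma>1$.

*Outline:* Section 2 constructs and analyzes the initial point. Section 3 proves the lower bound, and Section 4 concludes. Two technical proofs are in the appendices.

## 2 An Initial Point with a Global Guarantee for (CGL-MCP)

### 2.1 Reformulation of (CGL-MCP)

Let $\mathcal E$ be the edge set of $A$. For $e=(i,j)$ put $s_e=S_{ii}+S_{jj}-2S_{ij}>0$. We write

$$
a=\gamma\lambda^2,\qquad q(x)=2p_\gamma(x;\lambda),\qquad \varphi_e(x)=s_ex+q(x),\qquad g(x)=x-1-\log x .
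$$

Thus $0\le q\le a$, with $q(x)=a$ for $x\ge\gamma\lambda$ and $q(x)\ge\lambda x$ on $[0,\gamma\lambda]$.

For $w\in\mathbb R^{|\mathcal E|}_+$, the *grounded Laplacian* is the Laplacian with the row and column of one node $o$ deleted. Its determinant $\tau(w)$ is the weighted number of spanning trees, and $\det(\Theta+J)=n\tau(w)$. Up to the constant $\log n$, the model becomes

$$
f^*=\min_{w\ge0}\Big\{f(w):=-\log\tau(w)+\sum_{e\in\mathcal E}\varphi_e(w_e)\Big\}.
$$

The minimum is attained [1, Theorem 2.3]. The effective resistances $R_e(w)=\partial\log\tau/\partial w_e$ satisfy $w_eR_e\le1$ and $\sum_ew_eR_e=n-1$.

A matrix $\Sigma\in\mathbb S^{n-1}_{++}$ is the Gram matrix of $n$ affinely independent points, with $o$ at the origin. Let $d_e(\Sigma)$ denote their squared distances. The data matrix $S=(0\oplus\Sigma)+\mathbf 1\mathbf 1^T$ is positive definite and has $s_e=d_e(\Sigma)$, so an instance can be specified by $\Sigma$ or by the points.

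**Lemma 2.1.**

(i) *For all $w\ge0$ and $\Sigma\succ0$,*
$$-\log\tau(w)\ge\log\det\Sigma+n-1-\sum_ed_e(\Sigma)w_e .$$

(ii) *At a minimizer of $f$ we have $R_e\le s_e+2\lambda$, $w_e\le1/s_e$ and $\sum_es_ew_e\le n-1$.*

(iii) *Multiplying each $s_e$ by a factor in $[1-\varepsilon,1+\varepsilon]$, with $\varepsilon\le1/2$, changes $f^*$ by at most $2\varepsilon n$.*

(iv) *For $\kappa>0$, the substitution $(S,\lambda,\gamma,w)\mapsto(S/\kappa,\lambda/\kappa,\kappa^2\gamma,\kappa w)$ preserves $a$ and shifts $f$ by $-(n-1)\log\kappa$.*

*Proof.* Part (i) is $\log\det(\Sigma\Theta)\le\operatorname{tr}(\Sigma\Theta)-(n-1)$ for the grounded Laplacian $\Theta$. At a minimizer, $R_e\le s_e+q'(w_e)$, with equality if $w_e>0$. Since $0\le q'\le2\lambda$, this gives (ii); compare [15]. For (iii), evaluate each objective at the minimizer of the other and use (ii). Part (iv) is a direct substitution. ∎

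### 2.2 Inexact Proximal DCA with a New Initial Point

We first show that the initial point of [1] gives no global guarantee.

**Proposition 2.2.** *Let $n\ge\max\{2,4/a\}$, let $A$ be full, and let $S=(s/2)I$. If Step 0 and all subproblems of [1, Algorithm 1] are solved exactly, then every iterate satisfies*
$$
f(w^k)-f^*\ge(n-1)\Big(\log\frac{\lambda}{2s}-1-a\Big).
$$
*The right side tends to infinity as $s\downarrow0$.*

*Proof.* By symmetry and uniqueness, $w^k=x_k\mathbf 1$, with $x_0=2/(n(s+2\lambda))$. The optimality condition of the subproblem is
$$
\frac2{nx_{k+1}}=s+2\lambda-2\min\{x_k/\gamma,\lambda\}+\varrho_k(x_{k+1}-x_k),
$$
where $\varrho_k>0$ comes from the proximal terms. Suppose $x_k\le2/(n\lambda)$, which is at most $\gamma\lambda/2$. If $x_{k+1}\ge x_k$, the right side is at least $\lambda$. Hence $x_k\le2/(n\lambda)$ for all $k$, and
$$f(w^k)\ge-\log(n^{n-2}x_k^{n-1})\ge(n-1)\log(\lambda/2).$$
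A spanning tree with weights $1/s$ has value at most $(n-1)(1+a+\log s)$. ∎

The method of [1] may be started at any point where $f$ is finite. We use the following one.

> **Algorithm 1** (Inexact proximal DCA with a new initial point)
>
> **Step 0(a).** For each $e\in\mathcal E$, compute $c_e=\min_{x>0}\{\varphi_e(x)-\log x\}$ and a minimizer $x_e$. Find a minimum spanning tree for the costs $c_e$. Let $w^{\rm T}$ equal $x_e$ on this tree and $0$ elsewhere.
>
> **Step 0(b).** If $4\sqrt a<\log2$, also compute the point $w^{\rm S}$ of Proposition 2.5.
>
> **Step 1.** Let $w^0$ be the computed point with the smaller value of $f$. Run Steps 1 and 2 of [1, Algorithm 1] from $w^0$.

Each $x_e$ is either $1/s_e$ or a root of a quadratic equation. For a tree, $\tau$ is the product of the weights, so $w^{\rm T}$ minimizes $f$ over all points supported on a spanning tree.

### 2.3 Error Analysis of Algorithm 1

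The following lemma supplies the dual point for the tree bound.

**Lemma 2.3.** *Give the edges of a connected graph on $n$ nodes costs $\nu_e>0$, and let $T$ be a minimum spanning tree. There is $\Sigma\succ0$ with $d_e(\Sigma)\le\nu_e$ on every edge and*
$$
\det\Sigma\ge n\prod_{e\in T}\frac{\nu_e}2 .
$$

*Proof.* Run Kruskal's algorithm. We realize each current component $C$ as a simplex with circumradius $\rho(C)$. Let $\mathcal D(C)$ be the Gram determinant of its edge vectors at one vertex, with $\mathcal D=1$ for a single point. This number does not depend on the chosen vertex. We maintain the inequality
$$
\rho(C)^2\le\frac h2\Big(1-\frac1{|C|}\Big)\tag{2.1}
$$
for all $h$ at least as large as the tree costs inside $C$.

Suppose that $C_1$ and $C_2$ merge at cost $h$. Put $u_j=h/2-\rho(C_j)^2\ge h/(2|C_j|)$. Place the two simplices in orthogonal subspaces, and separate their circumcenters by $\sqrt{u_1+u_2}$ in a further orthogonal direction. Every squared distance between $C_1$ and $C_2$ is then $h$. This is at most the cost of any edge joining them.

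The union $C$ has
$$\rho(C)^2=\frac h2-\frac{u_1u_2}{u_1+u_2}\le\frac h2-\frac h{2|C|},$$
so (2.1) persists. Also $\mathcal D(C)=\mathcal D(C_1)\mathcal D(C_2)(u_1+u_2)$, whence
$$
\frac{\mathcal D(C)}{|C|}\ge\frac{\mathcal D(C_1)}{|C_1|}\cdot\frac{\mathcal D(C_2)}{|C_2|}\cdot\frac h2 .
$$
Applying this at every merge proves the lemma. ∎

**Theorem 2.4.** *We have $f(w^{\rm T})-f^*\le(n-1)\log2-\log n$. For every $n,\lambda,\gamma$, this bound on the error of the best tree is sharp.*

*Proof.* Let $w$ be a minimizer. On its support, which is connected, put $\nu_e=\varphi_e'(w_e)>0$ and $\alpha_e=\varphi_e(w_e)-\nu_ew_e$. By concavity, $\alpha_e\ge0$ and $\varphi_e(x)\le\alpha_e+\nu_ex$ for all $x\ge0$. Thus $c_e\le\alpha_e+1+\log\nu_e$. Apply Lemma 2.3 to the support, and then Lemma 2.1(i):
$$
f^*=-\log\tau(w)+\sum_e(\nu_ew_e+\alpha_e)\ge\sum_{e\in T}(\alpha_e+1+\log\nu_e)-(n-1)\log2+\log n .
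$$
The last sum is at least $\sum_{e\in T}c_e\ge f(w^{\rm T})$.

For sharpness, take $A$ full and $S=(s/2)I$. Every tree has value at least $(n-1)(1+\log s)$. The uniform weights $2/(ns)$ give a value of at most
$$(n-1)(1+\log s-\log2)+\log n+2\lambda(n-1)/s .$$
Let $s\to\infty$. ∎

**Remark 1.** With supergradients in place of derivatives, the upper bound holds for every concave non-decreasing penalty that vanishes at zero.

For small $a$ we use [13, Theorem 1.1]. It states that, for $d>1$, one can find in deterministic polynomial time a reweighted subgraph with at most $\lceil d(n-1)\rceil$ edges such that
$$
\Theta\preceq\widetilde\Theta\preceq\kappa\Theta,\qquad\kappa=\Big(\frac{\sqrt d+1}{\sqrt d-1}\Big)^2 .
$$

**Proposition 2.5.** *If $4\sqrt a<\log2$, a point $w^{\rm S}$ with $f(w^{\rm S})-f^*\le4n\sqrt a$ can be computed in polynomial time.*

*Proof.* Let $f_u(w)=-\log\tau(w)+\sum_es_ew_e$ be the unpenalized objective. Take $\varepsilon\le\sqrt a/4$ and compute $w'$ such that
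$$
s_e\le(1+\varepsilon)R_e(w')\ \text{ whenever }w'_e>0,\qquad-\log\tau(w')+n-1\le\min f_u+\varepsilon n .\tag{2.2}
$$
The minimizer of $f_u$ satisfies (2.2) with $\varepsilon=0$. Appendix A shows that an approximate minimizer suffices.

Sparsify $w'$ with $d=1+\sqrt{2/a}$, and rescale the result $w^{\rm S}$ so that $\sum_ew^{\rm S}_eR_e(w')=n-1$. The $n-1$ eigenvalues $\mu_i$ of its grounded Laplacian relative to that of $w'$ have mean $1$ and ratios at most $\kappa$. Hoeffding's lemma, applied to $\log\mu_i$ for a uniformly random $i$, gives
$$
-\frac1{n-1}\sum_i\log\mu_i\le\frac{(\log\kappa)^2}8=2\operatorname{artanh}^2(d^{-1/2})\le\frac2{d-1}.
$$
The linear term of $f(w^{\rm S})$ is at most $(1+\varepsilon)(n-1)$, and the penalty is at most $adn$. Since $\min f_u\le f^*$, the error is at most $n(2\sqrt{2a}+a+2\varepsilon)<4n\sqrt a$. ∎

The DCA iterations never increase $f$ [1, Lemma 2.1]. Theorem 2.4 and Proposition 2.5 both leave room for rounding, so we obtain the following.

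**Theorem 2.6.** *For every connected $A$ and every $S\succ0$, the point $w^0$ of Algorithm 1 is computable in polynomial time, and all iterates satisfy*
$$
f(w^k)-f^*\le n\min\{\log2,\ 4\lambda\sqrt\gamma\}.
$$

The convergence results of [1] apply to these iterates without change.

## 3 Hardness of Approximating (CGL-MCP)

In this section we show that the order in Theorem 2.6 cannot be improved.

**Theorem 3.1.** *There are absolute constants $c,a_0>0$ with the following property. Fix rational $\lambda>0$ and $\gamma>1$. Given a connected $A$ and a rational $S\succ0$, it is NP-hard to estimate $f^*$ within*
$$
c\,n\min\{1,\lambda\sqrt\gamma\}.
$$
*If $\gamma\lambda^2\le a_0$, this remains true when $A$ is full.*

In particular, unless P = NP, no polynomial-time algorithm always returns a point with this error.

We reduce from Max-Cut on cubic graphs, which is APX-hard [16, 17]. Thus there is $\varepsilon_0>0$ such that, for a cubic graph $H$ on $N$ vertices, it is NP-hard to estimate the maximum cut size $\operatorname{mc}(H)$ within $\varepsilon_0N$. By Lemma 2.1(iv), we may work with any positive $\lambda,\gamma$ that give the prescribed value of $a$. We describe the instances with real numbers and round them at the end.

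### 3.1 Small Penalties

When $a$ is small, the decision to use an edge changes the objective by only about $a$. We therefore place about $1/a$ almost independent copies of Max-Cut on about $N/\sqrt a$ nodes.

Let $\beta>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $\beta$, $a$ or $H$. Put $a_0=\beta^{10}/8$ and assume $a\le a_0$. Take $\lambda=4$, $\gamma=a/16$, and define
$$
t=\sqrt{\frac a{1-9\beta^2}},\qquad D=\lfloor\beta^2/t\rfloor .
$$
Then $D\ge\beta^{-3}$ and $\beta^2/2\le tD\le\beta^2$.

The nodes are $o$, together with $D$ left copies and $D$ right copies of the vertex set of $H$. Thus $n=2DN+1$. The connectivity is full. Let $M$ be the adjacency matrix of $H$, and put
$$
\Sigma_0=(I-\beta M)^{-1},\qquad\Lambda=I_D\otimes(I-\beta M),\qquad K=\mathbf 1\mathbf 1^T\otimes I_N .
$$
The data are given by
$$
\overline\Sigma=\begin{pmatrix}\Lambda^{-1}&tK\\ tK&\Lambda^{-1}\end{pmatrix},
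$$
whose eigenvalues lie in $[1/2,2]$. A *cross edge* joins vertex $v$ of left copy $i$ to the same vertex $v$ of right copy $j$.

**Proposition 3.2.** *With $C_H=n-1-2\log\det\Lambda$, we have*
$$
f^*=C_H-\beta^2t^2D^2\big(\operatorname{mc}(H)+O(\beta N)\big).
$$

*Proof.* A set $X$ of cross edges is a family of vertex sets $X_{ij}$ of $H$, one for each pair of copies. Let $G=\Sigma_0\odot\Sigma_0$ be the Hadamard square. The Neumann series gives, in the maximum row sum norm,
$$
G=(1+6\beta^2)I+\beta^2M+O(\beta^3).
$$
Let $b_{ij}$ be supported on $X_{ij}$ and satisfy $(Gb_{ij})_v=t$ for $v\in X_{ij}$. On $X_{ij}$ its entries are $t(1+O(\beta^2))>0$.

Put $Q=t\sum_{i,j}\mathbf 1^Tb_{ij}$. Let $e(\cdot)$ count the edges of $H$ inside a vertex set. Then
$$
Q=t^2\sum_{i,j}\big[(1-6\beta^2)|X_{ij}|-2\beta^2e(X_{ij})+O(\beta^3N)\big].
$$
In a cubic graph, $3|U|-2e(U)=\operatorname{cut}(U)$ for every vertex set $U$. The choice of $t$ therefore gives
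$$
Q-a|X|=\beta^2t^2\sum_{i,j}\operatorname{cut}(X_{ij})+O(\beta^3t^2D^2N).\tag{3.1}
$$

Let $B$ have blocks $B_{ij}=\operatorname{Diag}(b_{ij})$, and set $\widetilde B=\Lambda^{-1/2}B\Lambda^{-1/2}$. Then $\|\widetilde B\|_F^2=\sum_{i,j}b_{ij}^TGb_{ij}=Q$. The row and column sums of $B$ are $O(\beta^2)$, so $\|\widetilde B\|_2=O(\beta^2)$. Hence
$$
-\log\det(I-\widetilde B\widetilde B^T)=Q+O(\beta^4t^2D^2N).\tag{3.2}
$$

*Upper bound.* Let every $X_{ij}$ be one side of a maximum cut. The matrix
$$
\Theta=\begin{pmatrix}\Lambda&-B\\-B^T&\Lambda\end{pmatrix}
$$
has non-positive off-diagonal entries and positive row sums. It is therefore a grounded Laplacian, and its graph has $5DN+|X|$ edges. Moreover, $\operatorname{tr}(\overline\Sigma\Theta)=n-1-2Q$. By (3.2),
$$
f^*\le C_H-Q+a|X|+5aDN+O(\beta^4t^2D^2N).
$$
Since $D\ge\beta^{-3}$, we have $5aDN=O(\beta^3t^2D^2N)$. Now apply (3.1).

*Lower bound.* Given any $w$, let $X$ be the set of cross edges with $w_e\ge\gamma\lambda$. Define
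$$
\Sigma_X=\begin{pmatrix}\Lambda^{-1}&\Lambda^{-1}B\Lambda^{-1}\\ \Lambda^{-1}B^T\Lambda^{-1}&\Lambda^{-1}\end{pmatrix}.
$$
Its eigenvalues lie in $[1/2,2]$, and its diagonal blocks agree with those of $\overline\Sigma$. Its off-diagonal block is entrywise non-negative and equals $t$ on $X$. Consequently $d_e(\Sigma_X)\le s_e$, except possibly on cross edges outside $X$. On those edges $w_e<\gamma\lambda$, so
$$q(w_e)\ge4w_e\ge d_e(\Sigma_X)w_e .$$
Lemma 2.1(i) and (3.2) now give
$$
f(w)\ge\log\det\Sigma_X+n-1+a|X|=C_H-Q+a|X|+O(\beta^4t^2D^2N).
$$
Apply (3.1) with $\operatorname{cut}(X_{ij})\le\operatorname{mc}(H)$. ∎

Fix $\beta$ so that the term $O(\beta N)$ is at most $\varepsilon_0N/2$ in absolute value. This also fixes $a_0$.

### 3.2 Large Penalties

Now let $a\ge a_0$. We build a two-state switch for each vertex of $H$ and couple adjacent switches weakly. The construction must be uniform as $a\to\infty$. Constants in $O(\cdot)$ in this subsection depend only on $a_0$.

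Take $\lambda=\min\{1,\sqrt a\}$ and $\gamma=\max\{1,a\}$, so that $\gamma\lambda\ge\sqrt{a_0}$. Let $\sigma\in(0,1)$ solve $g(\sigma)=a$. Then $1-\sigma\ge\Delta$, where $\Delta>0$ is the value of $1-\sigma$ at $a=a_0$.

**Links.** A *link of size* $\eta\le\min\{1/40,\sqrt{a_0}/2\}$ is a path of three edges through two new nodes. Each edge has
$$s_e=\frac2{3\eta}-2\lambda\ge\frac1{2\eta}.$$
Write the three weights as $\eta x$. By Lemma 2.1(ii), a minimizer has $x\in[0,2]^3$, and we restrict $x$ to this box. All three weights are then at most $\gamma\lambda$.

Put
$$
e_2(x)=x_1x_2+x_1x_3+x_2x_3,\qquad\chi(x)=\frac{x_1x_2x_3}{e_2(x)},\qquad\Psi(x)=\frac23\sum_jx_j-2-\log\frac{e_2(x)}3 .
$$
Eliminating the two inner nodes by a Schur complement replaces the link by a conductance $\eta\chi(x)$. Up to a constant, the determinant of the eliminated block and the three edge costs contribute $\Psi(x)-\eta^2\|x\|^2/\gamma$ to $f$.

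With $\bar x$ the mean of the $x_j$, we have
$$
\Psi(x)\ge2g(\bar x),\qquad\chi(x)\le\bar x/3,\qquad\Psi(x)\ge c_1\|x-\mathbf 1\|^2\tag{3.3}
$$
for an absolute constant $c_1>0$. The first two inequalities follow from the inequalities between means, and they are equalities when the $x_j$ are equal. The third holds because $\Psi$ is convex and has a non-degenerate minimum $0$ at $\mathbf 1$. Also $\chi(\mathbf 1)=1/3$, and $\chi$ is Lipschitz because its partial derivatives lie in $[0,1]$.

**The instance.** Take the node $o$ and one *terminal* for each vertex of $H$. The graph $A$ consists of:

- an edge from $o$ to each terminal, with $s_e=(1+\theta)\sigma$, where $|\theta|\le1/2$;
- $m$ links of size $3/m$ from $o$ to each terminal;
- one *coupling link* of size $\eta$ for each edge of $H$, joining the corresponding terminals.

Thus $n\le(2m+5)N$.

These values of $s_e$ come from affinely independent points. Put $o$ at the origin and the terminals on orthogonal axes. The ends of any link are then at squared distance at most $4$. Obtain its first inner node by moving a distance $\sqrt{s_e}$ from one end in a new orthogonal direction. This node is at squared distance less than $4s_e$ from the other end. The second inner node can therefore be the apex of the required isosceles triangle, in another new direction.

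The *state* of a terminal consists of the weight $z$ of its edge to $o$ and the vectors $x^1,\dots,x^m$ of its links to $o$. Define
$$
b=\frac3m\sum_l\chi(x^l),\qquad r=\frac1{z+b},
$$
$$
\Gamma=\sum_l\Big[\Psi(x^l)-\frac{9\|x^l\|^2}{\gamma m^2}\Big]+\log r+\sigma z+q(z).
$$
Call the state *admissible* if $r\le5$ and all $x^l\in[0,2]^3$. At a minimizer, the resistance between the terminal and $o$ is at most $4$, by Lemma 2.1(ii). It is also at least $1/(z+b+2\eta)$, the reciprocal of a bound on the terminal's degree after elimination. Hence every state at a minimizer is admissible.

Put $\bar r=(1+\sigma)/2$ and
$$
\Gamma_\theta=\Gamma+\theta\sigma z-\eta r+\tfrac5{12}\eta^2r^2+\tfrac16\eta^2\bar r\,r .
$$

**Lemma 3.3.** *Fix admissible states at all terminals. The minimum of $f$ over the coupling links is*
$$
CN+\sum_v\Gamma_\theta(v)+\frac{\eta^2}{18}\sum_{uv\in H}(r_u-\bar r)(r_v-\bar r)+O(\eta^3N),\tag{3.4}
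$$
*where $C$ depends only on $a,m,\eta$.*

*Proof.* After all inner nodes are eliminated, the grounded Laplacian is $\operatorname{Diag}(r)^{-1}+\eta L$. Here $L$ is the Laplacian of $H$ with weights $\chi(x_{uv})$. Let $Y=\operatorname{Diag}(r)^{1/2}L\operatorname{Diag}(r)^{1/2}$. Since $0\preceq Y\preceq20I$,
$$
-\log\det(I+\eta Y)=-\eta\operatorname{tr}Y+\tfrac12\eta^2\operatorname{tr}Y^2+O(\eta^3N).
$$
With $\rho_{uv}=r_u+r_v$, we have $\operatorname{tr}Y=\sum_{uv}\rho_{uv}\chi(x_{uv})$ and
$$
\operatorname{tr}Y^2=\frac19\Big(\sum_{uv}\rho_{uv}^2+6\sum_vr_v^2\Big)+O\Big(\sum_{uv}\|x_{uv}-\mathbf 1\|\Big).
$$
Up to a constant, the terms involving a coupling link $x$ are therefore
$$
\Psi(x)-\eta\rho\chi(x)+O(\eta^2\|x-\mathbf 1\|).
$$

By (3.3), the last term is at most $\eta\Psi(x)+O(\eta^3)$ in absolute value. Using (3.3) again, the whole expression is at least
$$
\min_{y>0}\Big\{2(1-\eta)g(y)-\frac{\eta\rho y}3\Big\}-O(\eta^3)=-\frac{\eta\rho}3-\frac{\eta^2\rho^2}{36}+O(\eta^3).
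$$
The choice $x=(1-\eta\rho/6)^{-1}\mathbf 1$ attains this value up to $O(\eta^3)$.

Since $H$ is cubic, the minimum of $f$ is a constant multiple of $N$ plus
$$
\sum_v\Big(\Gamma(v)+\theta\sigma z_v-\eta r_v+\tfrac5{12}\eta^2r_v^2\Big)+\frac{\eta^2}{18}\sum_{uv}r_ur_v+O(\eta^3N).
$$
Centering the products at $\bar r$ gives (3.4). ∎

The coefficient of the products in (3.4) is positive, so adjacent terminals prefer different states. The next lemma shows that $\theta$ can be chosen to leave two equally good types of state. Let $\mathcal N_0$ and $\mathcal N_1$ be the sets of admissible states for which $(r,\sigma z)$ is within $\delta$, in each coordinate, of $(1,0)$ and $(\sigma,1-\sigma)$, respectively.

**Lemma 3.4.** *For each $\delta\in(0,\Delta/3]$ there are $\kappa>0$, $m$ and $\eta_0>0$, depending only on $\delta$ and $a_0$, with the following property. For all $a\ge a_0$ and $\eta\le\eta_0$, there is $\theta\in[-1/2,1/2]$ such that $\Gamma_\theta$ has the same minimum $\mu$ on $\mathcal N_0$ and on $\mathcal N_1$, and $\Gamma_\theta\ge\mu+\kappa/4$ on all other admissible states.*

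*Proof.* See Appendix B. ∎

**Proposition 3.5.** *For $\delta\in(0,\Delta/3]$, choose $m$ and $\theta$ by Lemma 3.4, with $\eta\le\delta$ sufficiently small in terms of $\delta$ and $a_0$. Then*
$$
f^*=C'N-\frac{\eta^2(1-\sigma)^2}{36}\big(\operatorname{mc}(H)+O(\delta N)\big),
$$
*where $C'$ does not depend on $H$.*

*Proof.* Consider (3.4) without its error term. Suppose a terminal has a state outside $\mathcal N_0\cup\mathcal N_1$, and replace it by a best state of $\mathcal N_0$. The first sum decreases by at least $\kappa/4$, and the term with the second sum changes by $O(\eta^2)$. For small $\eta$ we may therefore assume that every state lies in $\mathcal N_0\cup\mathcal N_1$.

The two types define a cut of $H$, say of size $k$. Since $r_v-\bar r=\pm(1-\sigma)/2+O(\delta)$,
$$
\sum_{uv}(r_u-\bar r)(r_v-\bar r)=\frac{(1-\sigma)^2}4\Big(\frac{3N}2-2k\Big)+O(\delta N).
$$
The first sum in (3.4) is at least $N\mu$, and this value is attained for every cut. Maximizing $k$ and using $1-\sigma\ge\Delta$ proves the claim. ∎

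*Proof of Theorem 3.1.* Suppose that $f^*$ can be estimated within $cn\min\{1,\sqrt a\}$.

For $a\le a_0$, use Proposition 3.2. Since $n\le3DN$, $\sqrt a\le t$ and $tD\ge\beta^2/2$, we obtain $\operatorname{mc}(H)$ within $(\varepsilon_0/2+6c/\beta^4)N$.

For $a\ge a_0$, fix $\delta$ so that the term $O(\delta N)$ in Proposition 3.5 is at most $\varepsilon_0N/2$ in absolute value. Then $m$ and $\eta$ can be fixed as absolute constants. We obtain $\operatorname{mc}(H)$ within
$$\Big(\frac{\varepsilon_0}2+\frac{36c(2m+5)}{\eta^2\Delta^2}\Big)N .$$
For a sufficiently small absolute constant $c$, both errors are below $3\varepsilon_0N/4$.

It remains to round the data. For fixed $(\lambda,\gamma)$, Lemma 2.1(iii) shows that a fixed relative accuracy in the $s_e$ suffices. In Section 3.1, round $\overline\Sigma$ entrywise to a sufficiently small multiple of $1/n$. The result is positive definite, and $C_H$ can be approximated in polynomial time. In Section 3.2, each point has boundedly many non-zero coordinates, drawn from a finite set of constants that does not depend on $H$. Fixed rational approximations of these constants preserve affine independence, since each point other than $o$ introduces a new coordinate. A fixed approximation of $C'$ also suffices. Both reductions therefore run in polynomial time. ∎

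## 4 Conclusion

Unless P = NP, the best additive error that a polynomial-time method can guarantee for (CGL-MCP) has order $n\min\{1,\lambda\sqrt\gamma\}$. The proximal DCA of [1] reaches this order once its $\ell_1$ initial point is replaced by a spanning tree or a sparsified likelihood estimate.

Two questions remain open. Our hardness constant $c$ is very small, and we do not determine the best constant. Also, for $\gamma\lambda^2>a_0$ our reduction uses a sparse connectivity matrix. We have not proved hardness in that range when $A$ is full and $S$ is positive definite.

## Appendix A. Computing a Point That Satisfies (2.2)

We may assume that $\varepsilon$ is below a small absolute constant. The function $f_u$ is convex, and its minimizer $\hat w$ lies in the box $0\le w_e\le1/s_e$. The ellipsoid method therefore finds $w\ge0$ with $f_u(w)\le f_u(\hat w)+\varepsilon^4$ in polynomial time.

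The optimality conditions give $s_e\ge R_e(\hat w)$ and $f_u(\hat w)=-\log\tau(\hat w)+n-1$. Let $\mu_i$ be the eigenvalues of the grounded Laplacian of $w$ relative to that of $\hat w$. Then
$$
f_u(w)-f_u(\hat w)=\sum_ig(\mu_i)+\sum_e\big(s_e-R_e(\hat w)\big)w_e ,
$$
and all terms are non-negative. Hence $\mu_i=1+O(\varepsilon^2)$ and $R_e(w)=(1+O(\varepsilon^2))R_e(\hat w)$.

Obtain $w'$ by deleting the edges with $s_e>(1+\varepsilon)R_e(w)$. Each of them has $s_e-R_e(\hat w)\ge\varepsilon R_e(w)/2$, so the sum of $w_eR_e(w)$ over these edges is at most $2\varepsilon^3$. Their Laplacian is thus at most $2\varepsilon^3$ times that of $w$ in the semidefinite order. It follows that $\log\tau(w')\ge\log\tau(\hat w)-O(\varepsilon^2n)$. Deleting edges only increases resistances, so both parts of (2.2) hold. ∎

## Appendix B. Proof of Lemma 3.4

**A scalar switch.** Define
$$V(z)=-\log(1+z)+\sigma z+q(z),\qquad z_1=1/\sigma-1 .$$
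We have
$$
a=\log(1+z_1)-\frac{z_1}{1+z_1}\le\min\{z_1^2/2,\ z_1\}.
$$
Hence $z_1\ge\gamma\lambda$, with strict inequality if $a\le1$. The function $V$ obeys the following bounds.

- For $z\ge\gamma\lambda$, we have $V(z)=g(\sigma(1+z))$.
- For $z\le\gamma\lambda$ and $a\ge1$, we have $q(z)\ge z$, so $V(z)\ge g(1+z)$.
- For $a\in[a_0,1]$, the function $V$ is concave on $[0,\sqrt a]$, and $V(0)=0$. The value $V(\sqrt a)=g(\sigma(1+\sqrt a))$ is positive and continuous in $a$. Thus $V(z)\ge c_2z$ on this interval, with $c_2>0$ depending only on $a_0$.

So $V\ge0$, and it vanishes at $0$ and $z_1$. The three bounds also give $\kappa\in(0,1]$, depending only on $\delta$ and $a_0$, with the following property. If $V(z)<2\kappa$, then $(1/(1+z),\sigma z)$ is within $\delta/2$ of $(1,0)$ or of $(\sigma,1-\sigma)$.

Moreover,
$$
\sigma z\le2+2V(z).\tag{B.1}
$$
For $z\ge\gamma\lambda$ this follows from $g(y)\ge y/2-1$. For $z\le\gamma\lambda$ it follows from $\sigma z\le\sigma z_1\le1$.

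**Adding the links.** By (3.3), the Lipschitz property of $\chi$ and the Cauchy–Schwarz inequality, $\sum_l\Psi(x^l)\ge2c_3m(b-1)^2$ for an absolute constant $c_3>0$. Also $\log r\ge-\log(1+z)-|b-1|$. Therefore every admissible state satisfies
$$
\Gamma\ge V(z)+c_3m(b-1)^2-O(1/m),\qquad\Big|r-\frac1{1+z}\Big|\le5|b-1| .\tag{B.2}
$$
For large $m$, it follows that $\Gamma\ge\kappa$ outside $\mathcal N_0\cup\mathcal N_1$. By (B.1), also $\sigma z\le3+2\Gamma$.

Consider the two states with all $x^l=\mathbf 1$ and $z\in\{0,z_1\}$. They have $\Gamma=O(1/m)$, and their values of $(r,\sigma z)$ are exactly $(1,0)$ and $(\sigma,1-\sigma)$.

**Choosing $\theta$.** Put $\theta_0=\kappa/20$ and let $|\theta|\le\theta_0$. Write $o(1)$ for terms that vanish as $m\to\infty$ and $\eta\to0$, uniformly in $a\ge a_0$. Outside $\mathcal N_0\cup\mathcal N_1$,
$$
\Gamma_\theta\ge(1-2\theta_0)\Gamma-3\theta_0-o(1)\ge\tfrac34\kappa-o(1).
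$$

Let $\mu_j(\theta)$ be the minimum of $\Gamma_\theta$ on $\mathcal N_j$. It is attained by compactness and lower semi-continuity. It is Lipschitz in $\theta$, because $\sigma z\le2$ on $\mathcal N_j$. The two explicit states show that $\mu_j(\theta)\le\theta_0+o(1)$.

By (B.2), $\Gamma\ge-o(1)$ on all admissible states. Comparing with the two explicit states again gives
$$
\mu_1(\theta_0)-\mu_0(\theta_0)\ge\theta_0(1-\sigma-\delta)-o(1),
$$
$$
\mu_0(-\theta_0)-\mu_1(-\theta_0)\ge\theta_0(1-\sigma-\delta)-o(1).
$$
Since $1-\sigma-\delta\ge2\Delta/3$, we can fix $m$ and $\eta_0$, independently of $a$, so that both differences are positive. We can also ensure that $\mu_j\le\kappa/4$, and that $\Gamma_\theta\ge\kappa/2$ outside $\mathcal N_0\cup\mathcal N_1$. The intermediate value theorem gives $\theta$ with $\mu_0(\theta)=\mu_1(\theta)$, which completes the proof. ∎
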